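# Obviously Strategy-proof Choice of Social Acts without Unanimity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine all deterministic social choice functions that are obviously strategy-proof (OSP) implementable in the model of Bahel and Sprumont (2020). The model has finitely many agents, states and outcomes, and strict subjective expected utility preferences. We impose neither unanimity nor any condition on the range. The implementable functions are exactly the dictatorships over a fixed menu, the proto-dictatorships over two acts, and a new class that we call nested polls. The dictatorship theorem of Panda and Pramanik (2026), which assumes unanimity and at least three outcomes, is a special case.

**Keywords:** social acts; obvious strategy-proofness; group strategy-proofness; dictatorship

**JEL Classification:** D71; D81; D82

## 1 Introduction

In the model of Bahel and Sprumont (2020), a society commits to an act, that is, to one outcome for each state of nature. Its members maximize subjective expected utility, and both their valuations and their beliefs are private. Many social choice functions (SCFs) are unanimous and strategy-proof in this model. Panda and Pramanik (2026) asked which of them meet the stronger standard of Li (2017), under which the worst consequence of telling the truth must be no worse than the best consequence of deviating. They found that, with at least three outcomes, only dictatorships do.

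Their proof starts from the classification of Bahel and Sprumont, and so depends on unanimity over the set of all acts. It does not cover a society for which some constant act is infeasible, or one that excludes some constant act by design. Nor does it cover the case of two outcomes, where society decides in which states a given action will be taken.

We remove these restrictions. Keeping the finite model and the domain of strict preferences, we show that an SCF is OSP implementable if and only if it has one of three forms.

- In a *menu dictatorship*, one agent chooses from a fixed set of acts.
- In a *proto-dictatorship*, there are two acts, and agents in turn may impose a designated one of them.
- In a *nested poll*, the acts differ only in where they place two outcomes $a$ and $b$. Agents are asked in turn which of these outcomes they prefer. Their answers select a rule of one of the first two kinds, subject to explicit inclusions between events.

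Thus dictatorship over the range follows as soon as the range has at least three acts and these do not differ merely in the placement of two outcomes. With only two outcomes, on the other hand, there are unanimous, non-dictatorial OSP implementable SCFs that respond to beliefs. We also deduce that an anonymous OSP implementable SCF has at most five acts in its range. This bound is attained when there are at least four states.

Apart from Panda and Pramanik (2026), the closest work is Bade and Gonczarowski (2016). They introduced proto-dictatorships and showed that these are the onto OSP rules for two alternatives. They and Arribillaga, Massó and Neme (2020) also treat single-peaked preferences. Polls resemble the mechanisms found there, in which an agent announces a direction, but events are only partially ordered and beliefs determine the remaining comparisons. Our use of acts that an agent can enforce follows the dictatorial actions of Bade and Gonczarowski and the clinching actions of Pycia and Troyan (2023).

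The dictatorship part of the result belongs to the tradition of Gibbard (1973), Satterthwaite (1975) and, for lotteries, Hylland (1980). Chen and Wang (2026) study the related problem of choice on a strictly convex frontier. Farace (2026) treats domains in which rankings are linked by shortest paths of single swaps. Ours is not such a domain, since reversing two outcomes reverses many pairs of acts at once. We borrow three devices from this literature: changing two reports in either order (Gibbard, 1977; Farace, 2026), shrinking a decisive coalition as in proofs of Arrow's theorem, and propagating an agent's power between neighboring top alternatives (Aswal, Chatterji and Sen, 2003).

Section 2 describes the model and the three classes of rules. Section 3 defines obvious strategy-proofness. Section 4 proves the characterization, and Section 5 closes the paper.

## 2 The Model

The set of agents $N=\{1,\dots,n\}$, the set of states $\Omega$ and the set of outcomes $X$ are finite, and each has at least two elements. An *event* is a subset of $\Omega$, and an *act* is an element of $X^\Omega$. Given $v\in\mathbb R^X$ and a probability measure $p$ on $\Omega$, the expected utility of an act $f$ is
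$$E^v_p(f)=\sum_{\omega\in\Omega}p(\omega)v(f(\omega))=v\cdot L_p(f),$$
where $L_p(f)\in\mathbb R^X$ is the distribution of $f$ under $p$.

A *type* is a pair $(v,p)$ under which no two acts are indifferent, and $\mathcal D$ is the set of types. We do not normalize $v$. This is immaterial, because a strategy-proof SCF depends only on the reported rankings.

The set $\mathcal D$ is open and dense among all pairs $(v,p)$, and the ranking of acts is locally constant on it. If $p$ is injective on events, then $L_p$ is injective, so $(v,p)\in\mathcal D$ for all $v$ outside finitely many hyperplanes. The type $(-v,p)$ reverses the ranking of $(v,p)$. We write $\tau(\eta,M)$ for the best act, or *top*, of type $\eta$ in a set $M$.

**Definition 1.** An *SCF* is a map $\varphi:\mathcal D^n\to X^\Omega$. It is *group strategy-proof* if no nonempty coalition can make all its members strictly better off by changing their reports. It is *strategy-proof* if no single agent can do so. It is *unanimous* if it selects an act whenever all agents rank that act first in $X^\Omega$. It is *anonymous* if it is invariant under permutations of the agents.

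**Definition 2.** An SCF is a *menu dictatorship* if there are an agent $i$ and a nonempty set of acts $M$ such that $\varphi(\theta)=\tau(\theta_i,M)$ for every profile $\theta$.

Constant SCFs are menu dictatorships. The case $M=X^\Omega$ is dictatorship in the usual sense.

**Definition 3** (Bade and Gonczarowski, 2016). A *proto-dictatorship* is given by two acts $f\ne g$ and a nonempty list $(i_1,h_1),\dots,(i_k,h_k)$ of distinct agents $i_r$ and acts $h_r\in\{f,g\}$. It selects $h_r$ for the first $r$ such that $i_r$ prefers $h_r$ to the other act. If there is no such $r$, it selects the act other than $h_k$.

The third class requires some notation. For distinct outcomes $a,b$, a set of acts is *$\{a,b\}$-binary* if, whenever two of its members differ in a state, one yields $a$ there and the other yields $b$. A set is *binary* if it is $\{a,b\}$-binary for some $a,b$. It is *wide* if it has at least three members and is not binary.

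For $f,g$ in an $\{a,b\}$-binary set,
$$E^v_p(f)-E^v_p(g)=\big(v(a)-v(b)\big)\big(p(f^{-1}(a))-p(g^{-1}(a))\big).\tag{1}$$
Let $\mathcal D^a$ be the set of types with $v(a)>v(b)$, and let $\mathcal D^b=\mathcal D\setminus\mathcal D^a$. We call these sets the two *halves*. For $x\in\{a,b\}$, say that $f$ *$x$-contains* $g$ if $f^{-1}(x)\supseteq g^{-1}(x)$. In that case every type in $\mathcal D^x$ weakly prefers $f$ to $g$.

**Definition 4.** A *poll* consists of an $\{a,b\}$-binary set $\mathcal B$ and a finite rooted tree with the following labels.

1. Each internal node is labeled by an agent and has two outgoing edges, labeled $a$ and $b$. No agent appears twice on a path from the root.
2. Each leaf $\ell$ is labeled by a menu dictatorship or a proto-dictatorship $\varphi_\ell$ with values in $\mathcal B$.

At a node of agent $i$, a profile $\theta$ follows edge $x$ if $\theta_i\in\mathcal D^x$. If it reaches the leaf $\ell$, the poll selects $\varphi_\ell(\theta)$. We also call the resulting SCF a poll.

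Let $T(\ell)=\prod_iT_i(\ell)$ be the set of profiles that reach $\ell$, and let $R(\ell)=\varphi_\ell(T(\ell))$. Agent $i$ can *enforce $f$ at $\ell$* if some type in $T_i(\ell)$ yields $f$ against every element of $T_{-i}(\ell)$.

**Definition 5.** A poll is *nested* if the following holds at every internal node. Let $i$ be the agent at the node and let $x\in\{a,b\}$. Let $\ell$ be a leaf below edge $x$, let $\ell'$ be a leaf below the other edge, and let $h\in R(\ell')$. Then either

- **(N1)** every act in $R(\ell)$ $x$-contains $h$, or
- **(N2)** agent $i$ can enforce at $\ell$ an act that $x$-contains $h$.

**Example 1.** If agent 1 prefers $b$ to $a$, choose $b$ in every state. If agents 1 and 2 both prefer $a$, choose $a$ in every state. Otherwise agent 2 picks one state in which the outcome is $b$, and the outcome is $a$ elsewhere. This poll satisfies (N1) throughout. It depends on beliefs and is not a menu dictatorship. When $X=\{a,b\}$, it is unanimous.

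## 3 Obvious Strategy-Proofness

We use mechanisms of the form considered by Troyan (2019) and by Panda and Pramanik (2026). A *box* is a product $T=\prod_iT_i$ of nonempty subsets of $\mathcal D$.

**Definition 6.** A *mechanism* is a rooted tree in which each node carries a box, the set of profiles that reach it. The root carries $\mathcal D^n$. At each internal node one agent moves. The outgoing edges partition her current set of types and leave the other agents' sets unchanged. Every profile reaches a leaf in finitely many steps, and each leaf is labeled by an act.

**Definition 7.** Let $\varphi$ be the SCF computed by a mechanism. The mechanism is *OSP* if, whenever two profiles $\theta,\theta'$ reach a node of agent $i$ and leave it by different edges, $\theta_i$ weakly prefers $\varphi(\theta)$ to $\varphi(\theta')$. An SCF is *OSP implementable* if some OSP mechanism computes it.

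The result that we extend is the following. Our proofs do not use it.

**Theorem (Panda and Pramanik, 2026).** *If $|X|\ge3$, the unanimous OSP implementable SCFs are exactly the dictatorships.*

Fix an SCF $\varphi$ and a box $T$. Put $R(T)=\varphi(T)$ and, for $\eta\in T_i$,
$$O_i(\eta,T)=\{\varphi(\eta,t):t\in T_{-i}\}.$$
Agent $i$ can *enforce $f$ at $T$* if $O_i(\eta,T)=\{f\}$ for some $\eta\in T_i$. Her type $\eta$ is *satisfied at $T$* if $O_i(\eta,T)=\{\tau(\eta,R(T))\}$.

An *obvious question* for $i$ at $T$ is a partition of $T_i$ into two nonempty cells with the following property. Whenever $\eta$ and $\eta'$ lie in different cells, $\eta$ weakly prefers every act in $O_i(\eta,T)$ to every act in $O_i(\eta',T)$. The question *splits* a set of types if that set meets both cells.

Every strategy-proof SCF has two familiar properties.

**(S1)** Let $\theta,\theta'\in T$ and $\varphi(\theta)=f$. Suppose that, for every $i$, each act of $R(T)$ ranked below $f$ by $\theta_i$ is also ranked below $f$ by $\theta_i'$. Then $\varphi(\theta')=f$.

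This follows by changing one report at a time. In particular, $\varphi$ on $T$ depends only on the rankings of $R(T)$, and it selects any act that all agents rank first in $R(T)$. Also, $\tau(\eta,R(T))\in O_i(\eta,T)$ for every $\eta\in T_i$.

**(S2)** If $i$ can enforce $f$ at $T$, then every $\eta\in T_i$ weakly prefers every act in $O_i(\eta,T)$ to $f$. Hence every type of $i$ whose top in $R(T)$ is $f$ is satisfied at $T$.

## 4 The Main Result

We prepare for the theorem with seven lemmas. The first two are known, and we prove them for completeness. The next two deal with wide ranges, and the last three with binary ranges.

**Lemma 1** (after Li, 2017). *Let $\varphi$ be OSP implementable. Then $\varphi$ is group strategy-proof. Moreover, at every box on which $\varphi$ is not constant, some agent has an obvious question.*

*Proof.* If a coalition changes the selected act, the truthful and the manipulated profile separate at a node of one of its members. That member weakly prefers the truthful outcome.

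If $\varphi$ is not constant on $T$, there is a last node reached by all profiles in $T$. Let $i$ move there, and fix an edge taken by some type in $T_i$. The types in $T_i$ that take this edge and those that do not form an obvious question. ∎

**Lemma 2** (after Bade and Gonczarowski, 2016). *If $\varphi$ is OSP implementable and $T$ is a box with $|R(T)|=2$, then $\varphi$ agrees on $T$ with a proto-dictatorship.*

*Proof.* By (S1), we may keep in each $T_i$ just one type for each ranking of the two acts that occurs there. We construct a list of agents who have two types, by induction on the number of such agents.

Some agent $i$ has an obvious question, and it separates her two types. If neither were satisfied, each could receive the other's top, contrary to obviousness. So one is satisfied, with top $h$, say. Begin the list with $(i,h)$ and restrict $i$ to her other type. The act other than $h$ is selected somewhere on the resulting box. If it is always selected there, we are done. Otherwise, append the list given by the induction hypothesis. ∎

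**Lemma 3.** *If a set of acts $R$ is wide, then $L_p(R)$ is non-collinear for an open dense set of $p$. If $R$ is not wide, then $L_p(R)$ is collinear for every $p$.*

*Proof.* The second statement is immediate. Collinearity is expressed by polynomial equations in $p$, so for the first statement it suffices to find one suitable $p$, not necessarily of full support. If the acts in $R$ take three values in some state, put all mass on that state.

Otherwise, each state in which the acts disagree determines a pair of outcomes and a partition of $R$ into two nonempty cells. These pairs are not all equal, because $R$ is not binary. These partitions are not all equal, because $|R|\geq3$.

Some two states differ in both respects. Indeed, take two states with different pairs. If they share a partition, a state with another partition differs in both respects from at least one of them.

Put mass $1/2$ on each of two such states. Their four combinations of outcomes give the vertices of a nondegenerate parallelogram, since the pairs differ. At least three combinations occur in $R$, since the partitions differ. ∎

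**Lemma 4.** *A group strategy-proof SCF with a wide range is a menu dictatorship.*

*Proof.* Let $R$ be the range. Fix a type $(v,p)$ for which $L_p(R)$ is non-collinear. Choose $w\in\mathbb R^X$ so that the map
$$f\mapsto\big(v\cdot L_p(f),\,w\cdot L_p(f)\big)$$
sends $R$ to a non-collinear subset of the plane. This map is injective on $X^\Omega$, and we identify acts with their images.

Let $u(s)=(\cos s,\sin s)$. The pair $(v\cos s+w\sin s,\,p)$ gives an act $y$ the utility $u(s)\cdot y$. It is a type except at a discrete set of angles $\dots<z_k<z_{k+1}<\cdots$, where $z_{k+m}=z_k+\pi$ for some $m$ and all $k\in\mathbb Z$. Choose one such type with angle in $(z_{k-1},z_k)$ and call it *type $k$*, making the choice periodic with period $2m$. Type $k+m$ reverses the ranking of type $k$.

Put $e_k=u(z_k+\pi/2)$. Type $k+1$ likes a displacement in direction $e_k$, and type $k$ dislikes it. Both strictly prefer $y$ to $y'$ whenever $u(z_k)\cdot y>u(z_k)\cdot y'$. Group strategy-proofness, applied in both directions, therefore gives:

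$(*)$ If all members of a coalition switch from type $k$ to type $k+1$, the selected act moves by a nonnegative multiple of $e_k$.

Let $\tau_k$ be the top of type $k$ in $R$. These points are exactly the vertices of the polygon $\operatorname{conv}R$. Call $k$ an *edge index* if $\tau_{k+1}\ne\tau_k$, that is, if $u(z_k)$ is the outer normal of an edge. Since the polygon is nondegenerate, successive edge indices $k<r$ satisfy $r<k+m$.

Call a coalition *decisive* if, for every $k$, the act $\tau_k$ is selected whenever all its members report type $k$, whatever types in $\mathcal D$ the others report. The coalition $N$ is decisive, and the empty coalition is not.

*Step 1: for every nonempty $S\subsetneq N$, either $S$ or $N\setminus S$ is decisive.*

Let $y(k,r)$ be the act selected when $S$ reports type $k$ and $N\setminus S$ reports type $r$. Then $y(k,k)=\tau_k$, and by $(*)$,
$$y(k+1,r)-y(k,r)=\alpha(k,r)e_k,\qquad y(k,r+1)-y(k,r)=\beta(k,r)e_r,$$
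with nonnegative coefficients.

If $k<r<k+m$, then $e_k$ and $e_r$ are linearly independent. Computing $y(k+1,r+1)-y(k,r)$ in two ways gives $\alpha(k,r)=\alpha(k,r+1)$ and $\beta(k,r)=\beta(k+1,r)$. Thus there are $2m$-periodic sequences $(\alpha_k)$ and $(\beta_r)$ with
$$\alpha(k,r)=\alpha_k\quad(k<r\le k+m),\qquad \beta(k,r)=\beta_r\quad(k\le r<k+m).$$
Passing through $y(k,k+1)$, we obtain
$$\tau_{k+1}-\tau_k=(\alpha_k+\beta_k)e_k.\tag{2}$$

For $k<r<k+m$, the vector $d=y(k+1,r)-y(k,r+1)=\alpha_ke_k-\beta_re_r$ satisfies
$$u(z_k)\cdot d=\beta_r\sin(z_r-z_k),\qquad u(z_r)\cdot d=\alpha_k\sin(z_r-z_k).$$
If $\alpha_k$ and $\beta_r$ were both positive, types $k$ and $r+1$ would both strictly prefer $y(k+1,r)$ to $y(k,r+1)$, and $N$ could manipulate. Hence $\alpha_k\beta_r=0$ whenever $k<r<k+m$.

Suppose that some $\alpha_k$ is positive. By (2), $k$ is an edge index. The next edge index $r$ has $\beta_r=0$, and so $\alpha_r>0$ by (2). Repeating this argument and using periodicity, $\beta$ vanishes at all edge indices. By (2) it vanishes at all other indices too. Thus one of the two sequences is identically zero.

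If $\beta\equiv0$, then $y(k,k+m)=\tau_k$ for all $k$. This is the worst act in $R$ for the members of $N\setminus S$. By group strategy-proofness no joint report of theirs can change it, so $S$ is decisive. If $\alpha\equiv0$, then $y(k,k+m)=\tau_{k+m}$ for all $k$, and $N\setminus S$ is decisive for the same reason.

*Step 2: some single agent is decisive.*

Suppose that a minimal decisive coalition can be partitioned into nonempty sets $S_1,S_2$, and let $S_3$ be its complement. By Step 1, the union of any two of these three groups is decisive. So no vertex is ever strictly preferred to the selected act by all members of two groups.

Take successive edge indices $k<r$, and let $A=\tau_k$, $B=\tau_{k+1}=\tau_r$ and $C=\tau_{r+1}$. When the three groups report $(k,k+m,r)$, the selected act is $B$. Otherwise $S_3$ and one of the two opposed groups would prefer $B$ to it.

Now let the reports be $(k,k+m+1,r)$. By $(*)$, the selected act stays on the edge $[A,B]$. Types $k$ and $k+m+1$ both rank $A$ first on this edge, so the selected act is $A$. However,
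$$u(z_{k+m})\cdot C>u(z_{k+m})\cdot A,\qquad u(z_r)\cdot C>u(z_r)\cdot A.$$
Hence $S_2$ and $S_3$ both prefer the vertex $C$, a contradiction.

*Step 3: the decisive agent does not depend on $(v,p)$ or $w$.*

A decisive agent can enforce at least three acts at $\mathcal D^n$. Two different such agents could enforce different acts at the same profile, which is impossible.

By Lemma 3, every ranking in $\mathcal D$ is induced by a type $(v,p)$ with $L_p(R)$ non-collinear. By (S1), the decisive agent therefore always obtains her top in $R$. ∎

For the next three lemmas, let $\varphi$ be OSP implementable with an $\{a,b\}$-binary range. We identify each act in the range with the event on which it yields $a$. In accordance with (1), a type in $\mathcal D^a$ ranks events by $p$, and a type in $\mathcal D^b$ ranks them by $-p$. The words *maximal*, *minimal* and *incomparable* refer to inclusion. Every statement about $\mathcal D^a$ has a mirror image for $\mathcal D^b$, with inclusions reversed.

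Two types in the same half are *adjacent* if their rankings of events differ only by interchanging disjoint pairs of consecutively ranked events, possibly none. The members of an interchanged pair are incomparable. If adjacent types have different tops in a family of events, these two tops occupy the first two places in that family for both types.

**Lemma 5.**

1. *For every event $F$, some type in $\mathcal D^a$ weakly prefers to $F$ only the supersets of $F$.*
2. *If $F\not\subseteq G$, $G\not\subseteq H$ and $F\not\subseteq H$, some type in $\mathcal D^a$ ranks $F\succ G\succ H$.*
3. *Any two types in a half are joined by a finite sequence of successively adjacent types in that half, each of which preserves all comparisons on which the two given types agree.*

*Proof.* For part 1, the case $F=\emptyset$ is trivial. Otherwise take an injective $p$ with $p(\omega)>p(\Omega\setminus F)$ for every $\omega\in F$.

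For part 2, take $\omega\in F\setminus H$. If $\omega\in G$, take $\omega'\in F\setminus G$. If not, take $\omega'\in G\setminus H$. Masses $2/3$ on $\omega$ and $1/3$ on $\omega'$ give $p(F)>p(G)>p(H)$. Now perturb $p$ to make it injective.

For part 3, regard beliefs as positive weight vectors. Perturb the two vectors without changing their rankings, so that the segment joining them crosses the distinct hyperplanes $p(F)=p(G)$ one at a time. Three events cannot be tied at a crossing, since their indicator vectors would be three collinear vertices of a cube. So each crossing interchanges disjoint consecutive pairs. By linearity, comparisons shared by the endpoints hold along the whole segment. ∎

By part 1, the tops of the types in $\mathcal D^a$ in a family of events are exactly its maximal members. Also, each half contains both rankings of any two incomparable events.

**Lemma 6.** *Let $T$ be a box. If an obvious question for $i$ at $T$ splits a half contained in $T_i$, then some type of $i$ in that half is satisfied at $T$.*

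*Proof.* By Lemma 5(3), the half contains adjacent types $\eta,\eta'$ in different cells. Let $A$ and $B$ be their tops in $R(T)$. Then $A\in O_i(\eta,T)$ and $B\in O_i(\eta',T)$. If $A=B$, obviousness implies that both types are satisfied.

Otherwise $B$ is second for $\eta$, so obviousness gives $O_i(\eta,T)\subseteq\{A,B\}$. Either $\eta$ is satisfied, or $B\in O_i(\eta,T)$. In the latter case, obviousness implies that $\eta'$ is satisfied. ∎

An *answer box* is a box with $T_i\in\{\mathcal D,\mathcal D^a,\mathcal D^b\}$ for all $i$.

**Lemma 7.** *Let $T$ be an answer box with $\mathcal D^a\subseteq T_i$. Suppose that some but not all of $i$'s types in $\mathcal D^a$ are satisfied at $T$. Then $R(T)$ has exactly two maximal members, which can be labeled $A,B$ so that, for all $\eta\in\mathcal D^a$ and $t\in T_{-i}$,*
$$\varphi(\eta,t)=\begin{cases}A&\text{if $\eta$ prefers $A$ to $B$},\\ g(t)&\text{if $\eta$ prefers $B$ to $A$}.\end{cases}\tag{3}$$
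*Here $g:T_{-i}\to\{A,B\}$, and $g$ selects the preferred event whenever all agents other than $i$ rank $A$ and $B$ alike.*

*Proof.* All tops are taken in $R(T)$. Choose adjacent types in $\mathcal D^a$, one satisfied with top $A$, and one, $\eta_0$, unsatisfied with top $B$. By (S2), $A\ne B$. Both events are maximal, and $A$ is second for $\eta_0$.

By (S1) and (S2), $O_i(\eta_0,T)=\{A,B\}$. Define $g(t)=\varphi(\eta_0,t)$. Applying (S1) to $\{\eta_0\}\times T_{-i}$ shows that $g$ has the stated property.

We first show that $\varphi(\eta,\cdot)=g$ for every $\eta\in\mathcal D^a$ with top $B$. For such a type, strategy-proofness gives
$$\varphi(\eta,t)=B\iff g(t)=B.\tag{4}$$
By Lemma 5(3), it suffices to treat a type $\eta$ with top $B$ that is adjacent to a type $\eta'$ with $\varphi(\eta',\cdot)=g$.

Suppose that $\varphi(\eta,t)=C\ne g(t)$. By (4), $g(t)=A$ and $C\notin\{A,B\}$. By strategy-proofness, $\{A,C\}$ is one of the pairs interchanged between $\eta'$ and $\eta$. Thus $A$ and $C$ are incomparable. Since $A$ belongs to at most one interchanged pair, the range of $\varphi(\eta,\cdot)$ is contained in $\{A,B,C\}$.

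For each $j\ne i$, choose $t_j'$ in the same half as $t_j$, so that it ranks $B$ and $C$ as $t_j$ does and ranks $A$ below both. Lemma 5(2) permits this, because $A$ is incomparable with both $B$ and $C$. Applying (S1) to $\{\eta\}\times T_{-i}$ gives $\varphi(\eta,t')=C$. But $g(t')=B$, contradicting (4).

It remains to exclude a third maximal event. Suppose there is one. By Lemma 5(2), some type in $\mathcal D^a$ ranks it above $B$ and ranks $B$ above $A$. Join $\eta_0$ to this type as in Lemma 5(3). Every type in the sequence prefers $B$ to $A$. Just before the top first changes, we therefore find a type $\eta$ that ranks $B$ first and a maximal event $C\notin\{A,B\}$ second.

Let every other agent rank $C\succ A\succ B$, as Lemma 5(2) permits in either half. The selected event is then $A$, although all agents prefer $C\in R(T)$. This contradicts group strategy-proofness.

So $A$ and $B$ are the only maximal events. Types in $\mathcal D^a$ that prefer $A$ have top $A$ and are satisfied by (S2). Those that prefer $B$ have top $B$. This proves (3). ∎

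We can now characterize OSP implementability.

**Theorem 1.** *Let $N$, $\Omega$ and $X$ be finite, each with at least two elements. An SCF $\varphi:\mathcal D^n\to X^\Omega$ is OSP implementable if and only if it is a menu dictatorship, a proto-dictatorship, or a nested poll.*

*Proof.* Let $\varphi$ be OSP implementable. If its range is wide or has at most two members, Lemmas 1, 2 and 4 give the conclusion. So assume that the range is $\{a,b\}$-binary, and identify its acts with events as above. The main task is to prove the following assertion.

> **(A)** Let $T$ be an answer box with $|R(T)|\ge3$ on which $\varphi$ does not agree with a menu dictatorship. Then, for some agent $i$ with $T_i=\mathcal D$, the partition $\{\mathcal D^a,\mathcal D^b\}$ is an obvious question at $T$.

Suppose that (A) fails at $T$, and write $R=R(T)$. Five claims lead to a contradiction.

**Claim 1.** *For every agent $i$, every half contained in $T_i$ includes a type that is not satisfied at $T$.*

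*Proof.* Suppose that all of $i$'s types in a half are satisfied. If $T_i$ is that half, then $\varphi$ agrees on $T$ with a menu dictatorship. So $T_i=\mathcal D$.

Types in the given half always receive their top. Every event they receive can be enforced by $i$, so by (S2) types in the other half always do at least as well as any such event. Thus $\{\mathcal D^a,\mathcal D^b\}$ is an obvious question, a contradiction. ∎

**Claim 2.** *After relabeling the agents and, if necessary, interchanging $a$ and $b$, the conclusion of Lemma 7 holds for agent 1, and $T_1=\mathcal D$.*

*Proof.* By Lemma 1, some agent, say 1, has an obvious question at $T$. It is not $\{\mathcal D^a,\mathcal D^b\}$, so it splits a half, say $\mathcal D^a$. By Lemma 6 and Claim 1, Lemma 7 applies. Since $|R|\ge3$, formula (3) rules out $T_1=\mathcal D^a$. ∎

Let $A,B,g$ be as in (3), and let $Q$ be the set of types in $\mathcal D^a$ that prefer $B$ to $A$. We will use the following observation several times.

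$(\dagger)$ An obvious question cannot separate two types that have the same two-element set of possible events.

Indeed, one of these types could receive its less preferred event while the other type receives the remaining event.

**Claim 3.** *Let $T'\subseteq T$ be a box such that $R(T')=R$, $Q\subseteq T_1'$, and $T_k'$ contains a half for each $k\ne1$. Suppose that an agent $j\ne1$ with $T_j'=T_j$ has an obvious question at $T'$. Then $j$ has a type that is satisfied at $T'$, and its top is $A$ or $B$.*

*Proof.* If the question splits a half, Lemma 6 provides a satisfied type. Otherwise the question is $\{\mathcal D^a,\mathcal D^b\}$. Let agent 1 have a type in $Q$, and let all other agents agree about $A$ and $B$. This shows that both $A$ and $B$ are selected at profiles of $T'$ at which $j$'s type lies in $\mathcal D^b$. Every type in $\mathcal D^a$ has top $A$ or $B$, so by obviousness all these types of $j$ are satisfied.

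In either case, the top of a satisfied type is $A$ or $B$, because one of these is selected whenever agent 1's type lies in $Q$. ∎

**Claim 4.** *No type of agent 1 in $\mathcal D^b$ is satisfied at $T$. In particular, $A$ is not minimal in $R$.*

*Proof.* Suppose that some such type is satisfied. By Claim 1 and the mirror image of Lemma 7, $R$ has exactly two minimal members $A',B'$ with the following properties. Agent 1's types in $\mathcal D^b$ that prefer $A'$ to $B'$ always receive $A'$. The others, which form a set $Q'$, receive $g'(t)$ for a function $g'$ onto $\{A',B'\}$.

Thus $R=\{A,B,A',B'\}$. Every type of agent 1 in $\mathcal D^a$ sometimes receives $A$, and she can enforce $A'$. By (S2) and Lemma 5(1), $A'\subseteq A$.

The box $T'=(Q\cup Q')\times T_{-1}$ has range $R$, so some agent has an obvious question at $T'$. Suppose first that it is agent 1. By $(\dagger)$, her question is $\{Q,Q'\}$. Now restore her omitted types. They are all satisfied, and they add no new possible event to either half. Hence $\{\mathcal D^a,\mathcal D^b\}$ is an obvious question at $T$, a contradiction.

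So the question belongs to some $j\ne1$. By Claim 3, $j$ can enforce an event at $T'$, and this event must lie in $\{A,B\}\cap\{A',B'\}$. Each of these two pairs is incomparable and $A'\subseteq A$, so $A'\ne B$ and $B'\ne A$. Hence $A=A'$ or $B=B'$. Exactly one of these equalities holds, since $|R|\ge3$. In either case,
$$B'\not\subseteq A\qquad\text{and}\qquad A'\not\subseteq B.$$

Some type in $\mathcal D^a$ therefore prefers $B'$ to $A$. If $g(t)=A$ and $g'(t)=B'$, this type of agent 1 could manipulate. Likewise, some type in $\mathcal D^b$ prefers $B$ to $A'$, and could manipulate if $g(t)=B$ and $g'(t)=A'$. Consequently,
$$g(t)=B\iff g'(t)=B'\qquad\text{for all }t\in T_{-1}.$$

Since $g$ is not constant, we can fix all its arguments except that of one agent $k$, so that it remains nonconstant. Then $g'$ remains nonconstant too. By strategy-proofness, each function selects $k$'s preferred member of its pair. So a type in $T_k$ prefers $B$ to $A$ if and only if it prefers $B'$ to $A'$.

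But the common member of the two pairs is incomparable with both remaining events. By Lemma 5(2), some type in $T_k$ ranks it between them, and this type violates the equivalence. This proves the first statement.

If $A$ were minimal, it would be the top of a type in $\mathcal D^b$. Since agent 1 can enforce $A$, that type would be satisfied by (S2). ∎

Let $V$ be the set of agents $i$ such that $\mathcal D^a\subseteq T_i$ and $i$ can enforce $A$ at $T$. Then $1\in V$. For each $i\in V$, (S2) and Claim 1 show that Lemma 7 applies, with the same labeled events $A$ and $B$. As in Claim 2, $T_i=\mathcal D$. Define a box $T^*$ by
$$T_i^*=Q\cup\mathcal D^b\quad(i\in V),\qquad T_i^*=T_i\quad(i\notin V).$$

**Claim 5.** *We have $R(T^*)=R$, but no agent has an obvious question at $T^*$.*

*Proof.* By (3), $\varphi$ equals $A$ on $T\setminus T^*$. Each $T_k^*$ contains a half, so
$$O_i(\eta,T^*)=\{A,B\}\qquad\text{for all }i\in V\text{ and }\eta\in Q.\tag{5}$$
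It follows that $R(T^*)=R$.

Each $i\in V$ has a type in $\mathcal D^b$ that prefers $A$ to $B$. By (S2), that type never receives $B$. Hence
$$\text{if }V\setminus\{j\}\neq\emptyset,\text{ then }j\text{ cannot enforce }B\text{ at }T^*.\tag{6}$$
Now suppose that agent $j$ has an obvious question at $T^*$.

*Case 1: $j\notin V$.* By Claim 3 and (6), $j$ has a type with top $A$ that is satisfied at $T^*$. Since $A$ is not minimal, this type lies in $\mathcal D^a$, and so $\mathcal D^a\subseteq T_j$. Since $\varphi=A$ on $T\setminus T^*$, this type also enforces $A$ at $T$. Thus $j\in V$, a contradiction.

*Case 2: $V=\{j\}$.* Then $j=1$ and $T^*_{-1}=T_{-1}$. By Lemma 6 and Claim 4, the question does not split $\mathcal D^b$. By (5) and $(\dagger)$, it does not split $Q$. So it is $\{Q,\mathcal D^b\}$. The omitted types are satisfied and receive $A$, which is already possible for the types in $Q$. Restoring them shows that $\{\mathcal D^a,\mathcal D^b\}$ is an obvious question at $T$, a contradiction.

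*Case 3: $j\in V$ and there is some $i\in V\setminus\{j\}$.* Suppose that the question splits $\mathcal D^b$. By Lemma 6, $j$ can enforce a minimal member of $R$ at $T^*$. By (5) for agent $i$, this member is $A$ or $B$. Claim 4 excludes $A$, and (6) excludes $B$. The question does not split $Q$ either, so it is $\{Q,\mathcal D^b\}$.

Give $i$ a type in $Q$, and give all other agents types in $T^*$ that prefer $B$ to $A$, taking $j$'s type from $\mathcal D^b$. Then $B$ is selected. But by (5), a type of $j$ in $Q$ can receive $A$, which it ranks below $B$. This contradicts obviousness. ∎

Claim 5 contradicts Lemma 1. This proves (A).

We now construct a poll, starting from the answer box $\mathcal D^n$. If $\varphi$ agrees on the current box with a menu dictatorship or a proto-dictatorship, create a leaf labeled by that rule. The rule can be taken to have values in the range of $\varphi$. Otherwise, by Lemma 2, the range on the current box has at least three members. Create a node for an agent supplied by (A), and continue with the two resulting answer boxes. No agent can be asked twice on a path, so the construction ends. The resulting poll computes $\varphi$.

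To see that this poll is nested, take $i,x,\ell,h$ as in Definition 5. By Lemma 5(1) or its mirror image, there is a type $\eta\in\mathcal D^x=T_i(\ell)$ that weakly prefers an act in the range to $h$ only if that act $x$-contains $h$. The question at the node is obvious, so every act in $O_i(\eta,T(\ell))$ $x$-contains $h$.

The set $O_i(\eta,T(\ell))$ is a singleton if $i$ is the dictator at $\ell$. It equals $R(\ell)$ if another agent is the dictator. At a proto-dictatorship it is one or the other, since $|R(\ell)|\le2$. If it equals $R(\ell)$, then (N1) holds. If it is a singleton, then (N2) holds. This completes the proof of necessity.

For sufficiency, a menu dictatorship is implemented by asking the dictator for her top in the menu. A proto-dictatorship is implemented by asking the listed agents in order whether they prefer $h_r$. An agent who does obtains her better act by saying so. An agent who does not would obtain her worse act by lying. Both mechanisms are OSP, and they remain so when restricted to a box.

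For a nested poll, ask the questions in the tree and, at each leaf $\ell$, run the mechanism for $\varphi_\ell$ restricted to $T(\ell)$. Only the nodes of the poll remain to be checked. Suppose that agent $i$, with type in $\mathcal D^x$, answers truthfully and eventually receives $f$ at a leaf $\ell$. Let $h$ be any act that is possible after the other answer.

Under (N1), $f$ $x$-contains $h$, so she weakly prefers $f$ to $h$. Under (N2), she can enforce at $\ell$ an act $f'$ that $x$-contains $h$. She weakly prefers $f$ to $f'$ because $\varphi_\ell$ is strategy-proof, and she weakly prefers $f'$ to $h$. Hence the mechanism is OSP. ∎

The first corollary extends the theorem of Panda and Pramanik to feasibility constraints, including constraints that link different states.

**Corollary 1.** *Let $\mathcal F$ be a wide set of acts. Suppose that $\varphi$ takes values in $\mathcal F$ and selects an act whenever all agents rank it first in $\mathcal F$. Then the following are equivalent:*

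1. *$\varphi$ is OSP implementable;*
2. *$\varphi$ is group strategy-proof;*
3. *$\varphi$ is a menu dictatorship with menu $\mathcal F$.*

*Proof.* By Theorem 1 and Lemma 1, we need only show that statement 2 implies statement 3. By Lemma 3, choose an injective $p$ with $L_p(\mathcal F)$ non-collinear. Each vertex of $\operatorname{conv}L_p(\mathcal F)$ is the image of the top in $\mathcal F$ of some type with belief $p$. All these tops lie in the range of $\varphi$, which is therefore wide by Lemma 3.

By Lemma 4, one agent always receives her top in the range. This is also her top in $\mathcal F$, since the range contains every type's top in $\mathcal F$. ∎

When $|X|\geq3$, the set $X^\Omega$ is wide, and taking $\mathcal F=X^\Omega$ recovers their theorem. Example 1 shows that its conclusion fails when $|X|=2$.

**Corollary 2.** *An anonymous OSP implementable SCF has at most five acts in its range. If $|\Omega|\ge4$, this bound is attained.*

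*Proof.* If an anonymous SCF agrees with a menu dictatorship on a box of the form $H^n$, then it is constant there, as one sees by interchanging the dictator with another agent. By Theorem 1, we may therefore assume that $\varphi$ is a nested poll whose root belongs to an agent, say agent 1.

All profiles in $(\mathcal D^a)^n$ reach the same leaf, so at most two acts are selected on this set. The same holds for $(\mathcal D^b)^n$. Let $M$ be the set of acts selected at the remaining profiles, which we call mixed.

By anonymity, every act in $M$ is possible after either answer of agent 1. Her question is obvious, so $\varphi(\theta)=\tau(\theta_1,M)$ at every mixed profile. By anonymity, $\varphi(\theta)=\tau(\theta_2,M)$ as well. A profile at which $\theta_2$ reverses $\theta_1$ is mixed. Hence $|M|=1$, which gives the bound.

For sharpness, name four states $1,2,3,4$, and identify acts in $\{a,b\}^\Omega$ with events. Ask the agents in order whether they prefer $a$ or $b$, and select $\{1,2\}$ as soon as two answers differ. If all answer $a$, select $\{1,2,4\}$ when everyone prefers it to $\{1,2,3\}$, and select $\{1,2,3\}$ otherwise. If all answer $b$, select $\{2\}$ when everyone prefers it to $\{1\}$, and select $\{1\}$ otherwise.

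The last two rules are proto-dictatorships, and (N1) holds throughout. The resulting SCF is anonymous and has five acts in its range. ∎

## 5 Conclusion

Theorem 1 lists all deterministic OSP implementable SCFs in the finite model with strict subjective expected utility preferences. It shows that a wide range forces dictatorship over the range, whether or not unanimity holds. Several agents can influence the decision only when it concerns two acts, or the event on which one outcome replaces another. Proto-dictatorships and nested polls describe exactly how they can do so. We have not considered randomized mechanisms or preferences with indifferences.
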